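# Preference-Based Rank Elicitation without Statistical Models: The Role of Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to elicit a distribution on the rankings of $M$ items from adaptively chosen pairwise comparisons, assuming neither a parametric model nor stochastic transitivity. The goal is to estimate all pairwise probabilities within $\epsilon$, with confidence $1-\delta$. The cost is governed by the *width* $w$, the size of the largest set of items in which every pair takes either order with probability above a level of order $\epsilon/\log M$. A polynomial-time algorithm that is not told $w$ uses $\tilde O(Mw/\epsilon^3)$ comparisons. For $2\le w\le\epsilon M$ and small $\epsilon,\delta$, we prove a worst-case lower bound of $\Omega(Mw\epsilon^{-3}\log(M/\delta))$. A computationally inefficient variant attains this bound once $\epsilon$ is polylogarithmically small. For learners that must be correct on every distribution, width also determines whether a family closed under deletion of items has almost linear or quadratic cost. Finally, we determine, up to logarithms, the cost of a maximum-norm goodness-of-fit test for Mallows models with spread at most a given $\phi_0\in[1/2,1)$.

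## 1. Introduction

Surveys, crowdsourcing platforms and leaderboards learn what a population prefers by showing its members two options at a time. The number of pairs is quadratic in the number of options, so most pairs can never be shown. Their outcomes have to be inferred, usually from a model that has not been checked.

Busa-Fekete et al. (2014) formalized this situation as *preference-based rank elicitation*. The population is a distribution on rankings, and each comparison is answered according to a fresh ranking drawn from it. They considered efficient learning unlikely without further restrictions, assumed a Mallows model, and found its center with nearly linearly many comparisons. They left open how to test this assumption from pairwise data, and suggested that this should be easier than testing strong stochastic transitivity.

In this paper, we ask what can be learned from the sole fact that the answers come from rankings. Call a pair *contested* if each of its two orders has non-negligible probability. The *width* $w$ is the size of the largest set whose pairs are all contested. A distribution can have small width even if most pairs are contested and the majority relation is cyclic. We prove three results.

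1. **The rate.** One algorithm, correct on every distribution, estimates all pairwise probabilities within $\epsilon$ from $\tilde O(Mw/\epsilon^3)$ comparisons, where width is measured at a level of order $\epsilon/\log M$ (Theorem 6). For $2\le w\le\epsilon M$ and small $\epsilon,\delta$, this is minimax optimal up to logarithms. For polylogarithmically small $\epsilon$, we find the rate up to a constant (Corollary 9).
2. **A dichotomy.** Consider a family of distributions closed under deletion of items, and learners that are correct on every distribution. If the width of the family is bounded at every positive level, then $M^{1+o(1)}$ comparisons suffice at any fixed accuracy. Otherwise, $\Omega(M^2)$ are needed at some fixed accuracy (Theorem 10).
3. **The test.** For $\phi_0\in[1/2,1)$ and small $\epsilon$, testing in the maximum norm for a Mallows model with spread at most $\phi_0$ takes $\tilde\Theta(M\min\{M,1/(1-\phi_0)\}/\epsilon^2)$ comparisons. Testing strong stochastic transitivity in this norm takes $\Omega(M^2/\epsilon^2)$ (Theorem 13).

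We review related work in Section 2, fix notation in Section 3, and state the problems in Section 4. Width is defined in Section 5. Section 6 contains the algorithms and lower bounds, Section 7 the test, and Section 8 some open questions.

## 2. Related work

Near-linear bounds in preference-based learning usually rest on a promise about the pairwise probabilities; see Bengs et al. (2021) for a survey. The closest result is that of Falahatgar et al. (2018). They estimate all pairwise probabilities with $O(M\min\{M,1/\epsilon\}\epsilon^{-2}\log M)$ comparisons, under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). Their class neither contains nor is contained in the class of distributions of small width. Chierichetti et al. (2026) obtain near-linear bounds for Plackett–Luce models. In both works the promise is needed for correctness, whereas width affects only the cost of our algorithm. Ailon (2012) needs no promise, but finds one ranking with nearly minimal total disagreement, which gives no guarantee for individual pairs. We know of no earlier subquadratic guarantee for all entries by a learner that is correct on every distribution on rankings.

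A partial order of width $w$ can be sorted with $\Theta(M(w+\log M))$ queries to an exact oracle (Daskalakis et al., 2011, improving on Faigle & Turán, 1988). Our parameter generalizes theirs. Their algorithms use transitivity and chain decompositions, which are unavailable here because near-unanimity is not transitive. A similar accumulation of errors occurs when sorting a total order with imprecise comparisons (Ajtai et al., 2016).

Tests for pairwise data include two-sample tests (Rastogi et al., 2022), lack-of-fit tests for linear models (Singh & Davidov, 2026), and tests of weak stochastic transitivity, which need quadratically many comparisons (Haddenhorst et al., 2021). Busa-Fekete et al. (2021) study identity testing for Mallows models from complete rankings.

We borrow several ideas. Our forecasters are a version of Winnow (Littlestone, 1988) and the algorithm of Hazan et al. (2012). Finding counterexamples to a hypothesis by sampling goes back to Angluin (1988). Our certificates resemble transitive-closure spanners (Bhattacharyya et al., 2012) and use greedy dominating sets as in Alon et al. (2013). Querying random points and inferring the others is the strategy of Kane et al. (2017).

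## 3. Notation

The items are $[M]=\{1,\dots,M\}$ with $M\ge2$, and $\mathbb P$ is a distribution on their rankings. We write $i\succ j$ if $i$ is preferred to $j$. Let $p_{ij}=\mathbb P(i\succ j)$, so that $p_{ii}=0$, and let $\mathbf P=[p_{ij}]$. The distance between two matrices is the largest absolute difference of their entries.

If $i\succ k$ in a ranking, then $i\succ j$ or $j\succ k$. Hence
$$p_{ik}\le p_{ij}+p_{jk}\qquad\text{for all }i,j,k.\tag{1}$$
We therefore think of $p_{ij}$ as the *length* of an arc from $i$ to $j$. A *cell* is an ordered pair $c=(i,j)$ of distinct items.

SST requires $p_{ik}\ge\max\{p_{ij},p_{jk}\}$ whenever $i,j,k$ are distinct and $p_{ij},p_{jk}\ge1/2$. Under the same premise, STI requires $p_{ik}\le p_{ij}+p_{jk}-1/2$. Unlike (1), both are additional assumptions.

Throughout, $\epsilon,\delta\in(0,1/4]$ and $\Lambda=\log(M/(\epsilon\delta))$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$. The relative entropy of two Bernoulli distributions is denoted by $\mathrm{kl}(p,p')$. It is at most $(p-p')^2/(p'(1-p'))$.

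## 4. Model-free rank elicitation

In each step, the learner chooses a cell $(i,j)$ and observes an independent Bernoulli variable with mean $p_{ij}$. These observations depend on $\mathbb P$ only through $\mathbf P$, so the matrix contains everything that can be learned. We consider two goals.

**PPM** (pairwise probability matrix): Return a matrix within distance $\epsilon$ of $\mathbf P$.

**GOF** (goodness of fit): Given $\phi_0$, accept if $\mathbb P$ is a Mallows model with spread at most $\phi_0$ and any center. Reject if $\mathbf P$ is at distance more than $\epsilon$ from the matrix of every Mallows model.

A learner has *sample complexity at most $n$ on $\mathbb P$* if, with probability at least $1-\delta$, it returns a correct answer within $n$ comparisons. It is *model-free* if, on every distribution on rankings, it returns a wrong answer with probability at most $\delta$.

## 5. The width of a distribution

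For $\eta\ge0$, a pair $\{i,j\}$ is *$\eta$-contested* if $p_{ij}>\eta$ and $p_{ji}>\eta$. Let $N_\eta$ be the number of such pairs. The *width* $w_\eta$ is the size of the largest set of items whose pairs are all $\eta$-contested. It is non-increasing in $\eta$. Here are three examples.

- The items form $w$ product lines. Everyone agrees on the order within each line, but the lines are interleaved arbitrarily. Then $w_0\le w$.
- A Mallows model with spread $\phi<1$ has $w_\eta=O(\log(2/\eta)/(1-\phi))$; see Section 7.
- The uniform distribution on the cyclic shifts of a ranking has $w_\eta\le1/\eta$, although its majority relation is cyclic.

For a relation $H$ on the items, write $xHz$ if $(x,z)\in H$. A set is *independent* if no two distinct members are related in either direction. Thus $w_\eta$ is the independence number of the arcs of length at most $\eta$. All our relations are reflexive, and each item counts as its own neighbor. We use the following form of Turán's theorem.

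**Lemma 1.** *Let $H$ be reflexive, let $B$ be a set of items, and let $j,\alpha\ge1$. If at least $2j\alpha$ items of $B$ have at most $j$ out-neighbors in $B$, then an independent set of more than $\alpha$ items can be found in polynomial time. The same holds for in-neighbors.*

*Proof.* Any nonempty set $X$ of such items spans at most $(j-1)|X|$ arcs other than loops. It therefore contains an item adjacent to at most $2(j-1)$ others in $X$. Select this item, delete it and its neighbors, and repeat. This selects at least $2j\alpha/(2j-1)>\alpha$ items. ∎

## 6. Algorithms

Fix an integer $h$ with $1\le h\le\lceil\log_2M\rceil$; the default is the largest value. Put
$$\eta=\frac{\epsilon}{11000\,h},\qquad\gamma=52h\eta,\qquad w=w_\eta.$$
We have not optimized the constants. The algorithm first finds the short arcs, and then uses them with (1) to infer most of the matrix.

### 6.1. Finding the short arcs

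We want a relation $G$ such that
$$p_{xz}\le\eta\ \Longrightarrow\ xGz\ \Longrightarrow\ p_{xz}\le\epsilon/4.\tag{2}$$
One could try to build $G$ as in merge sort, using the arcs found so far to decide new ones. However, an inferred arc is then used both to accept and to exclude other arcs, and the error bound doubles at each level.

Instead, we maintain a *forecast* $f$ of the entire matrix and compute a sparse certificate of what it predicts. A few random checks either expose a mistake or show that the certificate is worth checking in full. Only few mistakes can occur, because $\mathbf P$ is an average of rankings.

**Rough estimates.** To *inspect* a cell $c$, we compare its items $m=\lceil10\eta^{-1}\log(8M^2/\delta)\rceil$ times and store the frequency $\tilde p_c$. Later inspections reuse this value. For the analysis, all these values are drawn in advance.

Apply Bernstein's inequality with deviation $t=(p_c+\eta)/2$ and variance at most $2t$. The failure probability is at most $2e^{-3mt/14}\le\delta/(4M^2)$. So, with probability at least $1-\delta/4$,
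$$|\tilde p_c-p_c|\le(p_c+\eta)/2\qquad\text{for all cells }c.\tag{3}$$

A cell $c$ is a *mistake* of $f$ if, for some $\tau\in\{\eta,\gamma\}$, one of the following holds:

- $f_c\le10\tau$ and $\tilde p_c>25\tau$. The forecast is *too low*, and (3) gives $p_c>16\tau$.
- $f_c>10\tau$ and $\tilde p_c\le2\tau$. The forecast is *too high*, and (3) gives $p_c\le5\tau$.

If $c$ is not a mistake, then (3) gives, for both values of $\tau$,
$$f_c\le10\tau\ \Rightarrow\ p_c\le51\tau,\qquad f_c>10\tau\ \Rightarrow\ p_c>\tau.\tag{4}$$

A *forecaster* maintains $f$ and corrects it whenever it is shown a mistake.

**Lemma 2.** *Assume (3).*

*(a) There is a forecaster that can be corrected at most $K=M\log M/\eta$ times.*

*(b) There is a polynomial-time forecaster that can be corrected at most $K=O(M\log^3M/\eta^2)$ times.*

*Proof.* (a) Maintain a distribution $\mu$ on rankings, initially uniform, and let $f_{xz}=\mu(x\succ z)$. On a mistake $c=(x,z)$, double the weights of the rankings with $x\succ z$ if the forecast is too low, and halve them if it is too high. Then normalize. In the two cases, $\mathrm{KL}(\mathbb P,\mu)$ decreases by
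$$p_c\log2-\log(1+f_c)\ge(16\log2-10)\tau>\eta$$
and
$$-p_c\log2-\log(1-f_c/2)\ge(5-5\log2)\tau>\eta,$$
respectively. The divergence is nonnegative and initially at most $\log M!$.

(b) Hazan et al. (2012) study the following *online gambling* game. In each of $T$ rounds, a pair $(x,z)$ is shown, the player predicts $f\in[0,1]$, an outcome $y\in\{0,1\}$ is revealed, and the player loses $|f-y|$. A ranking predicts the indicator of $x\succ z$. They give a deterministic polynomial-time player whose total loss exceeds that of the best ranking by $O(\sqrt{TM\log^3M})$.

Let $f_{xz}$ be what this player would predict if $(x,z)$ were shown next. On a mistake $c$, play a round with $y=1$ if the forecast is too low, and $y=0$ otherwise. A ranking drawn from $\mathbb P$ has expected loss $|p_c-y|\le|f_c-y|-5\eta$. Thus $T$ corrections force regret at least $5\eta T$. This is impossible if the horizon $T$ is a sufficiently large multiple of $M\log^3M/\eta^2$. ∎

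**Certificates.** Given $f$, let $H$ consist of the loops and the cells with $f_c\le10\eta$. A *certificate* for a cell $(x,z)$ is a list of at most $h+1$ cells of the following form:

- If $f_{xz}\le10\gamma$: a cell $(x,y)$ with $f_{xy}\le10\gamma$, and a path of at most $h$ arcs of $H$ from $y$ to $z$.
- If $f_{xz}>10\gamma$: a cell $(x,y)$ with $f_{xy}>10\gamma$, and a path of at most $h$ arcs of $H$ from $z$ to $y$.

Suppose the certificate contains no mistake. By (1) and (4), we obtain in the two cases
$$p_{xz}\le51\gamma+51h\eta\le\epsilon/4,\qquad\text{respectively}\qquad p_{xz}>\gamma-51h\eta\ge\eta.\tag{5}$$

**Lemma 3.** *Given $f$ and an integer $\alpha\ge1$, one can find in polynomial time either an $H$-independent set of $\alpha$ items, or certificates for all cells whose union $E$ has $O(hM^{1+1/h}\alpha\log M)$ cells.*

*Proof.* Let $B$ be a nonempty set of items. By Lemma 1, either we find the independent set and stop, or some item has more than $|B|/(2\alpha)$ out-neighbors in $B$. Select this item, remove its out-neighbors, and repeat. This gives a set $D^+(B)\subseteq B$ of size $O(\alpha\log M)$ such that every $z\in B$ has some $y\in D^+(B)$ with $yHz$. Reversing the arcs gives a set $D^-(B)$ with $zHy$ instead. For empty $B$, both sets are empty.

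Let $k=\lceil M^{1/h}\rceil$. Split the items recursively into a tree of blocks of height $h$, with at most $k$ children per block and singletons as leaves. For each item $x$, collect the cells $(x,y)$ with $y\ne x$ in one of the following sets:

1. $D^+(\{z\ne x:f_{xz}\le10\gamma\})$;
2. $D^-(\{z\ne x:f_{xz}>10\gamma\})$;
3. $D^+(\{z\in B:xHz\})$, for each child $B$ of a block containing $x$.

There are at most $hk+2$ sets per item, which gives the size bound.

We claim that if $xHz$ and both items lie in a block of height $t$, then at most $t$ collected arcs of $H$ lead from $x$ to $z$. For $t=0$ we have $x=z$. Otherwise, let $B$ be the child containing $z$. The third kind of set provides $y\in B$ with $xHy$ and $yHz$, where $(x,y)$ is collected or is a loop. Apply induction to $(y,z)$.

The first two kinds of set provide the cell $(x,y)$ of each certificate, and the claim provides its path. ∎

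Procedure 1 combines these ingredients. It uses $T=\lceil K+3\log_2M+2\rceil$ and $s=\lceil\log_2(4T/\delta)\rceil=O(\Lambda)$.

```
Procedure 1  SHORTARCS
 1: G = all loops, U = all cells, b = 1; initialize the forecast f
 2: while U is nonempty do
 3:    apply Lemma 3 to f with α = 2b
 4:    if it returns an independent set A then
 5:       inspect 4bs cells drawn independently and uniformly within A
 6:       if one is a mistake then correct f on it, else b = 2b
 7:    else
 8:       draw s cells independently and uniformly from U,
             and inspect their certificates
 9:       if a mistake is found then correct f on it
10:       else inspect all of E; remove from U every cell c whose
             certificate has no mistake, adding it to G if f_c ≤ 10γ
11: return G
```

**Proposition 4.** *With probability at least $1-\delta/2$, SHORTARCS returns a relation satisfying (2) after*
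$$O\big(Kw\Lambda^4/\epsilon+M^{1+1/h}w\Lambda^5/\epsilon\big)$$
*comparisons.*

*Proof.* Condition on rough estimates satisfying (3). By (5), any returned relation satisfies (2).

Call an iteration *unlucky* if it doubles $b$ although $b\ge w$, or if it executes line 10 although more than half of the cells in $U$ have a mistake in their certificates. Given the past, the second event has probability at most $2^{-s}$.

For the first event, suppose $b\ge w$. At least $b$ pairs in $A$ are not $\eta$-contested. Otherwise, deleting one item from each such pair would leave more than $w$ items with all pairs contested. Each such pair gives a cell with $p_c\le\eta$, and $f_c>10\eta$ because $A$ is independent. By (4), this cell is a mistake. A random cell within $A$ is therefore a mistake with probability at least $1/(4b)$, so line 5 misses all mistakes with probability at most $e^{-s}$.

Hence, with probability at least $1-\delta/4$, none of the first $T$ iterations is unlucky. In that case $b\le2w$ throughout. There are at most $K$ corrections and $\log_2M$ doublings. Line 10 is executed at most $2\log_2M+1$ times, since it removes at least half of $U$. So the procedure stops within $T$ iterations.

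Lines 5 and 8 inspect $O((w+h)s)=O(w\Lambda^2)$ cells per iteration. All executions of line 10 together inspect $O(M^{1+1/h}w\Lambda^3)$ cells. Each inspection costs $O(\Lambda^2/\epsilon)$ comparisons. ∎

### 6.2. The pairwise probability matrix (PPM)

Let $G$ satisfy (2). It has no independent set of more than $w$ items. For cells $c=(x,z)$ and $c'=(x',z')$, write $c\preceq c'$ if $xGx'$ and $z'Gz$. We then say that $c$ is *below* $c'$ and $c'$ is *above* $c$. By (1) and (2),
$$c\preceq c'\ \Longrightarrow\ p_c\le p_{c'}+\epsilon/2.\tag{6}$$
This relation need not be transitive, but it is dense in every large set of cells.

**Lemma 5.** *Let $R$ be a set of cells and $j=|R|/(8Mw)$. At least half of the cells of $R$ have at least $\max\{1,j^2\}$ cells of $R$ above them. The same holds for cells below them.*

*Proof.* By reflexivity, we may assume $j\ge1$. Discard every $(x,z)\in R$ for which at most $j$ cells $(x,z')\in R$ satisfy $z'Gz$. By Lemma 1, fewer than $2jw$ cells are discarded in each row, hence fewer than $|R|/4$ in total. Let $R'$ be the rest.

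By the same argument for columns, fewer than $|R|/4$ cells $(x,z)\in R'$ have at most $j$ cells $(x',z)\in R'$ with $xGx'$. Each other cell of $R'$ has more than $j$ choices of $x'$. For each of these, there are more than $j$ choices of $z'$ with $(x',z')\in R$ and $z'Gz$. All the resulting cells lie above $(x,z)$.

Reversing $G$ proves the second statement. ∎

To *measure* a cell $c$, we compare its items $\lceil8\epsilon^{-2}\log(8M^2/\delta)\rceil$ times afresh and round the frequency to the nearest multiple of $\epsilon/2$. The result is its *label* $\lambda(c)$. A cell $c$ is *sandwiched* if there are measured cells $c'\preceq c\preceq c''$ with $\lambda(c')=\lambda(c'')$.

```
Algorithm 2  WIDTHPPM(ε, δ, h)
1: G = SHORTARCS
2: for all cells c, in uniformly random order, do
3:    if c is sandwiched then estimate p_c by the sandwiching label
4:    else measure c and estimate p_c by λ(c)
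5: return the estimates
```

**Theorem 6.** *Let $\mathbb P$ be any distribution on rankings, let $1\le h\le\lceil\log_2M\rceil$, and let $w=w_\eta$ with $\eta=\epsilon/(11000h)$. With probability at least $1-\delta$, WIDTHPPM with forecaster (a) solves PPM after*
$$O\left(\frac{Mw}{\epsilon^3}\log\frac M\delta+\frac{Mw\Lambda^6}{\epsilon^2}+\frac{M^{1+1/h}w\Lambda^5}{\epsilon}\right)\tag{7}$$
*comparisons. The first term may be replaced by $(Mw+N_\eta)\epsilon^{-2}\log(M/\delta)$.*

*With forecaster (b), the same holds in polynomial time, with the second term replaced by $Mw\Lambda^9/\epsilon^3$. Neither version is told $w$. For $h=\lceil\log_2M\rceil$, both have sample complexity $\tilde O(Mw/\epsilon^3)$.*

*Proof.* Draw all labels in advance. By Hoeffding's inequality, with probability at least $1-\delta/4$ every frequency is within $\epsilon/4$ of its mean, so that $|\lambda(c)-p_c|\le\epsilon/2$ for all $c$. Condition on such labels and on a successful run of SHORTARCS. By (6), every estimate is within $\epsilon$ of the truth.

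It remains to count the measured cells. Fix a label $\ell$. At any time, let $R$ be the set of unvisited cells with label $\ell$ that are not sandwiched and have no measured cell with label $\ell$ below them. This set only shrinks. When a cell of $R$ is visited, it is measured, and all cells above it leave $R$.

Call such a visit *successful* if it removes at least $\max\{1,(|R|/(8Mw))^2\}$ cells. Given the past, and given that the next cell lies in $R$, that cell is uniform in $R$. By Lemma 5, the visit is successful with probability at least $1/2$.

For $i\ge0$, while $2^i\le|R|/(8Mw)<2^{i+1}$, every success removes at least $4^i$ cells. There are thus at most $8Mw/2^i+1$ successes in this range, and there are $O(\log M)$ ranges. At most $8Mw$ further successes occur once $|R|<8Mw$. The total number of successes is therefore $O(Mw)$. By the Chernoff bound, $R$ is visited $O(Mw+\Lambda)$ times, except with probability $\epsilon\delta/20$.

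The same argument applies with "above" and "below" exchanged. A measured cell was not sandwiched when visited, so it is counted in at least one of the two cases. There are at most $2/\epsilon+2\le5/(2\epsilon)$ labels. Hence, with probability at least $1-\delta/4$, only $O(Mw+\Lambda)$ cells of each label are measured.

If $\Lambda\le M$, this gives $O(Mw/\epsilon)$ measured cells and the first term of (7). Moreover, cells that are not $\eta$-contested carry only $O(1)$ different labels, so the number of measured cells is also $O(Mw+N_\eta)$. If $\Lambda>M$, even measuring every cell costs only $O(M\Lambda^2/\epsilon^2)$, which the second term covers.

The remaining terms follow from Proposition 4, with $K=O(M\Lambda^2/\epsilon)$ for forecaster (a) and $K=O(M\Lambda^5/\epsilon^2)$ for forecaster (b). The failure probabilities sum to at most $\delta$. ∎

**Remark 7.** If only the majority relation is wanted, label each cell by whether its frequency exceeds $1/2$. By (6), every pair with $|p_{ij}-1/2|>\epsilon$ is then oriented correctly. There are only two labels, so forecaster (a) and the default $h$ give sample complexity $\tilde O(Mw/\epsilon^2)$.

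### 6.3. Optimality

For lower bounds, we cut a learner off after $n$ comparisons and let $n_e$ count its comparisons of the pair $e$. Suppose the matrices of $\mathbb P$ and $\mathbb P'$ differ only on $e$. For any event $\mathcal E$ determined by the run, the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that
$$\mathbb E_{\mathbb P}[n_e]\;\mathrm{kl}(p_e,p'_e)\ge\mathrm{kl}\big(\Pr\nolimits_{\mathbb P}(\mathcal E),\Pr\nolimits_{\mathbb P'}(\mathcal E)\big).\tag{8}$$
For $t\ge1$ and $\delta\le1/4$, we also have
$$\mathrm{kl}(1-\delta,\delta/t)\ge(1-\delta)\log(t/\delta)-\log2\ge\tfrac14\log(t/\delta).\tag{9}$$

**Theorem 8.** *Let $\epsilon\le1/16$ and let $w$ be an integer with $2\le w\le M$. If a learner for PPM has sample complexity at most $n$ on every distribution with $w_0\le w$, then*
$$n=\Omega\left(\frac{M\min\{M,w/\epsilon\}}{\epsilon^2}\log\frac M\delta\right).$$

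*Proof.* Put
$$D=\lfloor1/(16\epsilon)\rfloor,\qquad v=\lfloor w/2\rfloor,\qquad\ell=\min\{D,\lfloor M/(2v)\rfloor\},\qquad r=v\ell.$$
Then $r=\Theta(\min\{M,w/\epsilon\})$. Form $\lfloor M/(2r)\rfloor$ groups, each consisting of $v$ *left* and $v$ *right* chains of $\ell$ items. The total number $L$ of left items is at least $M/4$. The groups appear in a fixed order, followed by any leftover items in a fixed order.

Each chain draws an independent uniform $Z\in\{1,\dots,2D\}$ and places its $a$-th item in slot $Z+a$. Within a group, items are ranked by slot, and ties are broken by independent uniform keys. The order within each chain is fixed, so $w_0\le2v\le w$.

Call a left item and a right item of the same group an *edge*. There are $Lr$ edges. The positions of the two items in their chains differ by less than $D$. Hence each of them has the strictly earlier slot with probability at least $D(D+1)/(8D^2)\ge1/8$. They share a slot with probability in $(1/(4D),1/(2D)]$.

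For a matching $m$ of edges, define $\mathbb P_m$ by giving the two items of each matched edge the same key, with the left item first if they share a slot. The keys of any other pair remain independent, so its probability does not change. The probability of a matched edge increases by half its probability of sharing a slot, an amount in $(2\epsilon,8\epsilon]$, and stays in $[1/8,7/8]$. The bound on the width still holds.

Let $\mathcal E_m$ be the event that the learner returns an answer correct for $\mathbb P_m$ within $n$ comparisons. These events are disjoint for distinct matchings.

Let $t=\lceil L/4\rceil$. Draw a matching $m'$ uniformly among those with $t$ edges, draw $e$ uniformly from $m'$, and put $m=m'\setminus\{e\}$. We always have $\Pr_{\mathbb P_m}(\mathcal E_m)\ge1-\delta$. By disjointness, the average of $\Pr_{\mathbb P_{m'}}(\mathcal E_m)$ over $e\in m'$ is at most $\delta/t$. Averaging (8), and using the joint convexity of $\mathrm{kl}$ and (9), we find that the average of $\mathbb E_{\mathbb P_m}[n_e]$ is
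$$\Omega(\epsilon^{-2}\log(t/\delta))=\Omega(\epsilon^{-2}\log(M/\delta)).$$

On the other hand, given $m$, the edge $e$ is uniform among the edges disjoint from $m$. There are at least $Lr-2r(t-1)\ge Lr/2$ of these. The same average is therefore at most $2n/(Lr)$, which proves the theorem. ∎

Since $w_\eta\le w_0$, Theorems 6 and 8 combine as follows.

**Corollary 9.** *Let $\epsilon\le1/16$, $2\le w\le\epsilon M$ and $\eta=\epsilon/(11000\lceil\log_2M\rceil)$. The minimax sample complexity of PPM over distributions with $w_\eta\le w$ is $\tilde\Theta(Mw/\epsilon^3)$. If $\epsilon\Lambda^6\le1$, it is*
$$\Theta\left(\frac{Mw}{\epsilon^3}\log\frac M\delta\right).$$

Theorem 8 exhibits particular hard distributions. We next show that unbounded width is an obstacle in every *hereditary* family, meaning a family closed under restriction to subsets of the items.

Let $\mathbb Q_{ij}$ rank the items by independent uniform keys, except that $i$ and $j$ share a key and $i$ comes first. Under $\mathbb Q_{ij}$ we have $i\succ j$ surely, while all other pairs have probability $1/2$.

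**Theorem 10.** *Let $\mathcal F$ be a hereditary family of distributions on rankings, and fix $\delta$.*

*(a) Suppose $\sup_{\mathcal F}w_\eta<\infty$ for every $\eta>0$. Then, for all fixed $\epsilon,\zeta>0$, a model-free polynomial-time learner for PPM has sample complexity $O(M^{1+\zeta})$ on the members of $\mathcal F$ with $M$ items.*

*(b) Otherwise, there is $\epsilon>0$ such that, for every $M$, some member with $M$ items forces every model-free learner for PPM to have sample complexity $\Omega(M^2)$.*

*Proof.* For (a), apply Theorem 6 with a constant $h>1/\zeta$.

For (b), let $w_\eta$ be unbounded on $\mathcal F$, and put $\epsilon=\eta/5$ and $\xi=\eta/M^2$. Take a sufficiently large set whose pairs are all $\eta$-contested, and color each pair $i<j$ by $\lfloor p_{ij}/\xi\rfloor$. By Ramsey's theorem and heredity, some $\mathbb P\in\mathcal F$ on $M$ items has all $p_{ij}$ with $i<j$ in $(\eta,1-\eta)$ and within $\xi$ of one number $c\in(\eta,1-\eta)$.

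The matrix with $c$ above the diagonal is realized by giving mass $2\eta$ to the uniform distribution and dividing the rest between the identity ranking and its reverse. For each pair $i<j$, move mass $2|p_{ij}-c|$ from the uniform distribution to $\mathbb Q_{ij}$ or $\mathbb Q_{ji}$, according to the sign of $p_{ij}-c$. This uses mass at most $M^2\xi=\eta$ and realizes $\mathbf P$ exactly.

For any one pair, we can move a further mass $\eta$ to $\mathbb Q_{ij}$. This raises $p_{ij}$ by $\eta/2>2\epsilon$, changes no other pair, and has $\mathrm{kl}(p_{ij},p_{ij}+\eta/2)\le1$. No answer is correct for both distributions. Applying (8) and (9) to the event that the learner answers correctly for $\mathbb P$ gives $\mathbb E_{\mathbb P}[n_e]=\Omega(1)$ for every pair $e$. ∎

**Remark 11.** Width at level $3\epsilon$ does not control the cost. For $\epsilon\le1/16$, mix a fixed ranking with mass $6\epsilon$ of the uniform distribution. Then $w_{3\epsilon}=1$. Yet the distributions $\mathbb Q_{ij}$ can raise any single minority probability from $3\epsilon$ to $6\epsilon$, so model-free learning takes $\Omega(M^2)$ comparisons by (8).

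## 7. Testing the Mallows model (GOF)

The Mallows model with center $\tilde r$ and spread $\phi\in(0,1]$ gives each ranking a probability proportional to $\phi$ raised to its Kendall distance from $\tilde r$. Write $\tilde r_i$ for the position of $i$ in the center. For $\phi<1$ and $\tilde r_j-\tilde r_i=d>0$, its pairwise probabilities are
$$p_{ij}=g(d)=\frac{d+1}{1-\phi^{d+1}}-\frac d{1-\phi^d}$$
(Mallows, 1957; see Theorem 2 of Busa-Fekete et al., 2014). For the lower bound we must change one of these probabilities while keeping all others fixed. The following representation makes this possible.

**Proposition 12.** *Let $\beta=\log(1/\phi)>0$. Let $X_1,\dots,X_M$ be standard logistic variables and $\theta$ a uniform variable on $[0,1]$, all independent. Rank the items by increasing $\lfloor\tilde r_i+X_i/\beta+\theta\rfloor$, breaking ties according to $\tilde r$. This distribution has the same matrix as the Mallows model. Moreover,*
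$$g(d)=\int_0^1F(\beta(d+t))\,dt,\tag{10}$$
*where $F$ is the distribution function of $X_1-X_2$.*

*Proof.* Integration gives
$$F(x)=\int_0^1\frac{e^xu}{1-u+e^xu}\,du=\frac{e^x(e^x-1-x)}{(e^x-1)^2}=\frac{d}{dx}\,\frac{x}{1-e^{-x}},$$
which proves (10). For real $a,b$, we have $\Pr(\lfloor a+\theta\rfloor\le\lfloor b+\theta\rfloor)=\Pr(a-b\le\theta)$. Hence, if $\tilde r_j-\tilde r_i=d>0$, then $i\succ j$ has probability $\Pr(X_i-X_j\le\beta(d+\theta))=g(d)$. ∎

The density of $X_1-X_2$ is symmetric and log-concave, so $F$ is concave on $[0,\infty)$. By (10), the *margin* $g(d)-1/2$ extends to a nonnegative, increasing, concave function of $d\ge0$. It is therefore subadditive.

Also, $1-g(d)\le1-F(\beta d)\le2e^{-\beta d/2}$ and $\beta\ge1-\phi$. So an $\eta$-contested pair has
$$d\le\frac{2\log(2/\eta)}{1-\phi}.\tag{11}$$

**Theorem 13.** *Let $M\ge3$, $\epsilon\le1/100$, $\phi_0\in[1/2,1)$ and $\kappa=\min\{M,1/(1-\phi_0)\}$. Consider tests with error probability at most $\delta$.*

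*(a) GOF can be solved with $\tilde O(M\kappa/\epsilon^2)$ comparisons.*

*(b) Every test for GOF needs $\Omega(M\kappa\epsilon^{-2}\log(1/\delta))$ comparisons.*

*(c) Every test that accepts the distributions satisfying SST and STI, and rejects those at distance more than $\epsilon$ from all SST matrices, needs $\Omega(M^2\epsilon^{-2}\log(1/\delta))$ comparisons.*

*Proof.* (a) Run WIDTHPPM with accuracy $\epsilon/2$, the default $h$ and forecaster (a). Under the null hypothesis, (11) gives $w_\eta=O(\kappa\Lambda)$ and $N_\eta=O(M\kappa\Lambda)$. The second form of the bound in Theorem 6 is then $O(M\kappa\Lambda^7/\epsilon^2)$. Reject if this budget is exceeded. Otherwise, accept exactly when the estimate is within $\epsilon/2$ of a Mallows matrix. Both error bounds follow from Theorem 6.

(b) Let $\mathbb P$ be the Mallows model with spread $\phi_0$ and the identity as center. There are $\Omega(M\kappa)$ pairs $i<j$ with $d=j-i\le\min\{\kappa,M-2\}$. Fix one of them. Since $\beta\le2(1-\phi_0)\le2/\kappa$ and $\kappa\ge2$, we have $1/2<p_{ij}\le F(3)<0.9$.

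In Proposition 12, set $X_j=X_i$. Then $i\succ j$ surely, and no other pair changes its probability. Mixing this distribution with $\mathbb P$, we can raise $p_{ij}$ by exactly $4\epsilon$. The relative entropy on this pair is $O(\epsilon^2)$. By (8) and (9), it suffices to show that the test must reject the mixture.

Suppose instead that a Mallows matrix $\mathbf P'$ is within $\epsilon$ of the mixture. Write $\Delta_{uv}=|p_{uv}-1/2|$ and $\Delta'_{uv}=|p'_{uv}-1/2|$. Then $i$ precedes $j$ in the center of $\mathbf P'$, say by $d'$ positions, and
$$\Delta'_{ij}\ge\Delta_{ij}+3\epsilon.\tag{12}$$
On all other pairs, $\mathbf P$ and $\mathbf P'$ differ by at most $\epsilon$.

*Case $d'\le d$.* In any ranking, the pairs at distance at most $d$ outnumber those at distance less than $d$ by $M-d\ge2$. So some pair $e\ne\{i,j\}$ has distance at most $d$ in the first center and at least $d$ in the second. Monotonicity gives
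$$\Delta'_{ij}\le\Delta'_e\le\Delta_e+\epsilon\le\Delta_{ij}+\epsilon,$$
contradicting (12).

*Case $d'>d$.* Some item $u$ lies between $i$ and $j$ in the second center but not in the first. Assume $u>j$; the case $u<i$ is symmetric. The centers disagree on $\{j,u\}$, so $\Delta_{ju}+\Delta'_{ju}\le\epsilon$. Subadditivity in both models gives
$$\Delta'_{ij}\le\Delta'_{iu}+\Delta'_{ju}\le\Delta_{ij}+\Delta_{ju}+\epsilon+\Delta'_{ju}\le\Delta_{ij}+2\epsilon,$$
again contradicting (12).

(c) Give mass $1/3$ to the identity ranking and $2/3$ to the uniform distribution. Then $p_{ij}=2/3$ for all $i<j$, so SST and STI hold. For $j\ge i+2$, move mass $6\epsilon$ from the uniform distribution to $\mathbb Q_{ji}$. This lowers $p_{ij}$ by $3\epsilon$ and changes no other pair.

Any matrix $\mathbf P'$ within $\epsilon$ of the result has $p'_{i,i+1},p'_{i+1,j}\ge2/3-\epsilon$ and $p'_{ij}\le2/3-2\epsilon$. It therefore violates SST. Apply (8) and (9) to each of these $\Omega(M^2)$ pairs. ∎

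**Remark 14.** For fixed $\phi_0<1$, Theorem 13 confirms in the maximum norm the expectation of Busa-Fekete et al. (2014) that the Mallows model is easier to test than SST and STI. The advantage disappears when $1-\phi_0=O(1/M)$. It is not explained by the margin around $1/2$, since the distribution in (c) has the same smallest margin as a Mallows model with $\phi=1/2$. The two differ in width.

## 8. Conclusion and future work

We have shown that all pairwise probabilities of a distribution of small width can be elicited with nearly linearly many comparisons, without a statistical model. Width determines the minimax rate, separates the almost linear from the quadratic hereditary families for model-free learners, and yields a nearly sample-optimal test for the Mallows model.

Three questions remain open. First, Theorem 6 measures width at a level of order $\epsilon/h$ and pays a factor $M^{1/h}$. We do not know whether a level of order $\epsilon$ is compatible with polylogarithmic overhead. Second, our sharpest bounds, including those in Remark 7 and Theorem 13(a), use the forecaster that keeps a weight for every ranking. A polynomial-time forecaster with $\tilde O(M/\eta)$ corrections would remove this source of inefficiency. Third, when the learner may query larger subsets and observe their top items, more than the pairwise matrix becomes identifiable, and it is unclear what should take the place of width.
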